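# Limit Laws and Inference for Narrow-Band Change Points in the Spectral Density of Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small change in the autoregressive coefficients of a time series can be a large change in its spectral density if it is confined to narrow frequency bands. This paper classifies the limit laws of the least squares change point estimator for shrinking changes between two AR($\infty$) models. Every limit maximizes a Brownian motion with drift plus a sum of independent non-Gaussian processes, one for each band. On the natural time scale, all these laws have density at most $1/2$, and exactly $1/2$ on both sides of the origin. Hence the familiar asymmetric Brownian law never occurs. The least squares contrast is asymptotically Brownian if and only if no band whose width is the squared jump size carries a fixed share of the change. At the onset of a narrow spectral peak, the coverage of the Brownian confidence interval can fall below any number greater than $1/2$, whatever its nominal level. A likelihood-weighted interval is asymptotically exact in all cases.

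## 1 Introduction

Confidence intervals for a change point usually rest on one limit theorem. When the jump size $\xi$ tends to zero, the estimation error is of order $\xi^{-2}$, and after rescaling it converges to the maximizer of a two-sided Brownian motion with drift (Picard, 1985; Yao, 1987; Bai, 1997). This has been extended to many parametric time series, including nonlinear models (Ling, 2016) and recently state-space models (arXiv:2612.07424). The proofs need a law of large numbers for the observed information over windows of length $\xi^{-2}$.

Other limits are known for an AR(1) model with a root at or near one. Chong (2001) and Pang, Zhang and Chong (2014) treat shrinking breaks in that model, and Jiang, Wang and Yu (2021) obtain Ornstein–Uhlenbeck functionals under in-fill asymptotics. These are the closest precedents for the limits below. They concern a single root at frequency zero.

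Mosaferi, Safikhani and Bai (2025), henceforth MSB, study a change between two AR($\infty$) models with spectral densities $f_1$ and $f_2$. Their Theorem 4.2 states a Brownian limit, in general asymmetric. Its hypotheses include both $\xi\to0$ and $\sup|f_1-f_2|\ge v>0$, their Condition B(c). Thus $f_1-f_2$ tends to zero in mean square but not uniformly, as happens when a rhythm appears in an EEG recording. A peak of fixed height and width $\xi^2$ has coherence time $\xi^{-2}$, so there is no reason for the law of large numbers to hold on that scale. This suggests the question: *what is the limit law when the change is small because it is narrow?*

We answer it without assuming any shape for the change. Theorem 3.1 describes all subsequential limits. Theorem 3.2 shows that they share the same density at the origin, and that no estimator improves on this value. Theorem 4.1 gives a necessary and sufficient condition for the Brownian limit. Theorem 5.1 shows how badly the Brownian interval can fail, and Theorem 5.2 gives a valid replacement. We know of no earlier classification or criterion of this kind.

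Several tools are borrowed. The bands are extracted by the concentration–compactness method of Lions (1984). Non-Gaussian noise is handled by the invariance principle of Rotar' (1979) and Mossel, O'Donnell and Oleszkiewicz (2010). The density at the origin is a Pickands-type constant, and we use the change of measure familiar from Dieker and Yakir (2014) and Dębicki, Engelke and Hashorva (2017). Engelke and Kabluchko (2015) evaluated such constants for spectrally negative Lévy processes, whereas our processes have dependent increments. The interval of Theorem 5.2 is the construction of Pitman (1939); see Cobb (1978) and Casini and Perron (2020) for related change point methods. Only its validity for all the limits below is claimed as new.

Section 2 sets up the model. Section 3 classifies the limits, Section 4 determines when they are Brownian, and Section 5 treats confidence intervals. Section 6 lists open questions. All proofs are in the Supplementary Material.

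*Notation.* Limits are taken as the sample size $T\to\infty$, and $\Rightarrow$ denotes convergence in law, locally uniform for processes. Positive constants $c,C$ do not depend on $T$. A power series $g(z)$ is also regarded as the function $g(e^{-i\lambda})$ of frequency, and $\langle g\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}g\,d\lambda$. We write $\hat\beta(x)=\int e^{-ixs}\beta(s)\,ds$. The operator norm is $\|\cdot\|$ and the Schatten norms are $\|\cdot\|_{(q)}$.

## 2 Preliminaries and Model Formulation

### 2.1 The model and the estimator

Let $\Phi_i(z)=1-\sum_{j\ge1}\phi_{i,j}z^j$ for $i=1,2$. We observe $X_1,\dots,X_T$ from
$$X_t=\sum_{j\ge1}\phi_{1,j}X_{t-j}+\epsilon_t\quad(t\le k^\star),\qquad X_t=\sum_{j\ge1}\phi_{2,j}X_{t-j}+\epsilon_t\quad(t>k^\star),$$
where the process is stationary up to $k^\star$. The real coefficients and $k^\star$ depend on $T$. The spectral densities are $f_i=\sigma^2/(2\pi|\Phi_i|^2)$, and the jump size is given by $\xi^2=\sum_j(\phi_{1,j}-\phi_{2,j})^2$.

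Put $Z_t=(X_{t-1},\dots,X_{t-p})'$. Given first-stage estimates $\hat\phi_1,\hat\phi_2\in\mathbb R^p$, the refitted estimator $\tilde k$ of MSB minimizes
$$\mathrm{RSS}(k)=\sum_{t=p+1}^{k}(X_t-\hat\phi_1'Z_t)^2+\sum_{t=k+1}^{T}(X_t-\hat\phi_2'Z_t)^2,\qquad p\le k\le T.$$

**Condition A** (On the two regimes). (a) The $\epsilon_t$ are i.i.d. from a fixed law with mean zero, variance $\sigma^2>0$ and finite eighth moment. (b) The coefficients are absolutely summable, and $c\le|\Phi_i(z)|\le C$ for $|z|\le1$.

**Condition B** (On the jump). We have $\xi\to0$ and $\xi^2\min(k^\star-p,\,T-k^\star)\to\infty$.

**Condition C** (On the first stage). A consistent estimator $\hat\sigma^2$ is available, and for $i=1,2$,
$$\Big\{p\sum_{j\le p}(\hat\phi_{i,j}-\phi_{i,j})^2\Big\}^{1/2}+\sum_{j>p}|\phi_{i,j}|=o_P(\xi).$$

**Remark 1.** Condition A(a) is weaker than sub-Weibull tails, and A(b) is the frequency-domain form of MSB's eigenvalue condition. The rates in Conditions B and C follow from their Conditions B(a), B(b) and C. No mixing rate is assumed.

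Write $\Psi=\Phi_2/\Phi_1=1-b$, where $b(z)=\sum_{j\ge1}b_jz^j$. The two Itakura–Saito distortions are
$$I=\langle f_1/f_2\rangle-1=\langle|b|^2\rangle,\qquad I'=\langle f_2/f_1\rangle-1=\langle|\Psi^{-1}-1|^2\rangle.$$
Both are of order $\xi^2$. The rescaled contrast is
$$\hat\Lambda(s)=\frac{\mathrm{RSS}(k^\star)-\mathrm{RSS}(k^\star+s/I)}{2\hat\sigma^2}$$
for integer $s/I$, interpolated linearly.

Let $\zeta^{(1)}$ maximize $W(s)-|s|/2$, where $W$ is a two-sided Brownian motion. Let $\zeta^{(a)}$ equal $\zeta^{(1)}$ when this is negative and $\zeta^{(1)}/a$ otherwise. When the covariance matrices in MSB's Condition D are read as the stationary ones of the two regimes, their limit theorem takes the form
$$I'/I\to a\in(0,\infty),\qquad I(\tilde k-k^\star)\Rightarrow\zeta^{(a)}. \tag{1}$$

### 2.2 Definition of a band system

A *band* is a triple $(d,\beta,\nu)$, where $d\in\{1,2\}$, $\beta\in L^2(0,\infty)$ is complex, and $\nu$ is a finite measure on $\mathbb R$. If $d=1$, then $\beta$ is real and $\nu$ is symmetric. Put $\mu=|\hat\beta|^2dx/(2\pi)+\nu$. The *weight* of the band is $w=d\,\mu(\mathbb R)$, and it is required to be positive.

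For a function $g$ of frequency, let
$$\operatorname{con}(g)=\sup_\lambda\frac1{2\pi I}\int_{\lambda-I}^{\lambda+I}|g|^2 .$$

**Definition 2.1.** The models have the *band system* $\{(d_\ell,\beta_\ell,\nu_\ell)\}_{\ell\ge1}$, which may be empty, finite or infinite, if there are frequencies $\lambda_\ell\in[0,\pi]$, depending on $T$, with the following properties.

1. For $\ell\ne\ell'$, $|\lambda_\ell-\lambda_{\ell'}|/I\to\infty$. If $d_\ell=1$, then $\lambda_\ell\in\{0,\pi\}$. If $d_\ell=2$, then $\min(\lambda_\ell,\pi-\lambda_\ell)/I\to\infty$.
2. The functions $b^{(\ell)}(x)=b(e^{-i(\lambda_\ell+Ix)})$ converge to $\hat\beta_\ell$ weakly in $L^2_{\rm loc}$, and $|b^{(\ell)}|^2dx/(2\pi)\to\mu_\ell$ vaguely.
3. Let $J_{n,\rho}$ be the union of the arcs of half-width $\rho I$ about $\pm\lambda_\ell$, $\ell\le n$. Then
$$\lim_{n\to\infty}\lim_{\rho\to\infty}\limsup_T\operatorname{con}(b\,1_{J_{n,\rho}^c})=0.$$

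The weights satisfy $w_0:=1-\sum_{\ell\ge1}w_\ell\ge0$.

## 3 Classification of the Limit Laws of $\tilde k$

### 3.1 Asymptotic distribution of the estimator

Given a band system, take mutually independent processes $W_0$, $W_\ell$ and $U_\ell$. The $W$'s are two-sided Brownian motions with $\mathbb E|W(1)|^2=1$. Each $U_\ell$ is centered stationary Gaussian with spectral measure $\nu_\ell$. The process $W_0$ is real, while $W_\ell$ and $U_\ell$ are real if $d_\ell=1$ and circular complex if $d_\ell=2$. Let $v_\ell$ solve the linear Volterra equation
$$v_\ell(s)=U_\ell(s)+\int_{-\infty}^s\beta_\ell(s-r)\,dW_\ell(r)+\int_0^{s\vee0}\beta_\ell(s-r)v_\ell(r)\,dr. \tag{2}$$
Gronwall's inequality gives $\mathbb E|v_\ell(s)|^2\le Cw_\ell$ on compact sets. We may therefore define
$$M(s)=\sqrt{w_0}\,W_0(s)+\sum_\ell d_\ell\operatorname{Re}\int_0^s\bar v_\ell\,dW_\ell,\qquad Q=w_0+\sum_\ell d_\ell|v_\ell|^2,$$
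$$\Lambda(s)=-M(s)-\frac12\Big|\int_0^sQ(r)\,dr\Big|.$$
For $s<0$, $\int_0^s$ means minus the forward integral over $[s,0]$.

**Theorem 3.1.** *Suppose Conditions A–C hold.*

*(a) Every subsequence of the models has a further subsequence with a band system.*

*(b) If the models have a band system, then $\Lambda$ almost surely has a unique maximizer $\zeta$, and*
$$\big(\hat\Lambda,\ I(\tilde k-k^\star)\big)\Rightarrow(\Lambda,\zeta).$$

The empty system gives $\zeta^{(1)}$. Otherwise $v_\ell$ is the amplitude of the signal in band $\ell$, and information arrives at the random rate $Q$. The last term of (2) describes how the amplitude adjusts to the new regime. The process $U_\ell$ comes from lags much longer than $1/I$.

Put $\psi_\ell(s)=1-\int_0^\infty e^{-st}\beta_\ell(t)\,dt$ for $\operatorname{Re}s>0$. This is the limit of $\Psi(e^{-i\lambda_\ell-Is})$, so it is bounded and bounded away from zero. In the following case there is no other constraint.

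**Proposition 3.1.** *Take finitely many bands $(2,\beta_\ell,0)$ of total weight at most one, with each $\psi_\ell$ bounded and bounded away from zero. They form the band system of a sequence of models satisfying Condition A(b), with $\xi\to0$.*

### 3.2 A property shared by all the limits

**Theorem 3.2.** *(a) Every limit $\zeta$ in Theorem 3.1 has a density bounded by $1/2$. For $0<h\le1$ and either sign,*
$$\frac h2-Ch^{5/4}\le\mathbb P(0<\pm\zeta\le h)\le\frac h2 .$$

*(b) Let the noise be Gaussian, and let $\mathbb P_k$ be the law when $k^\star=k$. Every estimator $\check k$, even one that knows the coefficients and the whole path, satisfies*
$$\frac1N\sum_{k=1}^N\mathbb P_k(\check k=k+m)\le\frac I2+\frac{1+\log N}N\qquad(N\ge1,\ m\in\mathbb Z).$$

Least squares thus attains the best possible concentration at the true date, including the constant. The constant involves $I$ but not $I'$. Since $\zeta^{(a)}$ has density $a/2$ just to the right of zero, we obtain the following.

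**Corollary 3.1.** *Under Conditions A–C, statement (1) is false whenever $a\ne1$.*

## 4 Validity of the Brownian Approximation

Part of the next theorem needs one more assumption.

**Condition D** (On memory). The expansion $\log\Psi(z)=\sum_jc_jz^j$ satisfies $\sum_jjc_j^2\le C$.

**Remark 2.** Condition D holds for ARMA regimes of bounded order under Condition A. Indeed, $\pi\sum jc_j^2$ is the integral of $|\Psi'/\Psi|^2$ over the unit disc. The integral of $|\Psi'|^2$ is the area of the image counted with multiplicity, which is at most $\pi\sup|\Psi|^2\deg\Psi$.

**Theorem 4.1.** *Under Conditions A–C, $\hat\Lambda(s)\Rightarrow W(s)-|s|/2$ if and only if*
$$\sup_\lambda\ \frac{\int_{\lambda-\xi^2}^{\lambda+\xi^2}(f_1-f_2)^2}{\int_{-\pi}^{\pi}(f_1-f_2)^2}\longrightarrow0. \tag{3}$$
*In that case $I(\tilde k-k^\star)\Rightarrow\zeta^{(1)}$.*

*Suppose Condition D also holds. Then (1) holds for some $a$ if and only if (3) holds. Moreover, if the models have a nonempty band system and $I'/I\to a$, then*
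$$\liminf_{y\to\infty}\frac1y\log\mathbb P(\zeta>y)>-\frac{\max(1,a)}8 . \tag{4}$$

For comparison, $\mathbb P(\zeta^{(a)}>y)\le e^{-ay/8}$. When $a\ge1$, a single band therefore makes very late estimates exponentially more likely than (1) predicts.

## 5 Construction of Confidence Intervals for $k^\star$

### 5.1 The Brownian interval at the onset of a rhythm

Let $q$ be the $1-\alpha/2$ quantile of $\zeta^{(1)}$. The equal-tailed interval based on (1) is $[\tilde k-q/I',\ \tilde k+q/I]$.

Fix $\omega\in(0,\pi)$ and $a>1$, put $\eta=a/(a-1)$, and let $\delta\to0$. Consider white noise that turns into an ARMA(2,2) process:
$$\Phi_1=1,\qquad\Phi_2(z)=\frac{1-2r_1z\cos\omega+r_1^2z^2}{1-2r_2z\cos\omega+r_2^2z^2},\qquad r_1=\frac{2-\delta\eta^2/a}{2+\delta\eta^2/a},\quad r_2=\frac{2-\delta\eta^2}{2+\delta\eta^2}. \tag{5}$$
The new spectrum has a peak at $\omega$ with width of order $\delta$ and relative height tending to $a^2$.

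**Theorem 5.1.** *In model (5), suppose Conditions A(a), B and C hold. Then $I\sim\delta$ and $I'/I\to a$. The band system is the single band $(2,\eta e^{-\eta^2s},0)$, and*
$$\lim_T\mathbb P\big(\tilde k-q/I'\le k^\star\le\tilde k+q/I\big)\le\frac12+\frac q{2a}.$$

At the nominal level 95% we have $q\approx11.03$. The limiting coverage is then below 78% for $a=20$ and below 56% for $a=100$.

**Remark 3.** Take Gaussian noise, $k^\star=\lfloor T/2\rfloor$, $\delta=T^{-1/20}$ and $p=\lfloor T^{1/19}\rfloor$. Then (5) meets MSB's assumptions on the model, including B(c), provided the mixing constants may depend on $T$. On that reading, the conclusion of their Theorem 4.2 fails for every first stage satisfying their Condition C.

If instead the mixing and moment bounds are uniform in $T$, the autocovariances decay uniformly fast and the $f_i$ are equicontinuous. Then $\xi\to0$ forces $\sup|f_1-f_2|\to0$, which contradicts B(c). Once B(c) is dropped, (3) holds and Theorem 4.1 confirms their conclusion with $a=1$.

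**Remark 4.** In model (5) with $k^\star=\lfloor T/2\rfloor$, MSB's Yule–Walker first stage satisfies the rate in our Condition C for suitable slowly varying $\delta$ and $p$. This is proved in Section B. Theorem 5.1 thus applies to their complete algorithm.

### 5.2 An interval valid for every band system

Define
$$\hat F(k)=\frac{\sum_{j=p}^k\exp\{-\mathrm{RSS}(j)/(2\hat\sigma^2)\}}{\sum_{j=p}^T\exp\{-\mathrm{RSS}(j)/(2\hat\sigma^2)\}},\qquad\mathcal C_\alpha=\{k:\alpha/2\le\hat F(k)\le1-\alpha/2\}.$$

**Theorem 5.2.** *Under Conditions A–C, $\mathbb P(k^\star\in\mathcal C_\alpha)\to1-\alpha$, and $\mathcal C_\alpha$ has length $O_P(\xi^{-2})$.*

The interval uses only $\hat\sigma^2$ and the sums of squares already computed for $\tilde k$. The bands need not be estimated.

## 6 Discussion and Future Work

The size of a spectral change determines the localization rate and the peak of the limiting density. The rest of the limit law depends on how the change is spread over frequencies at resolution $\xi^2$.

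Three questions remain. We have not proved that (1) implies (3) without Condition D. Proposition 3.1 does not settle which infinite systems, or which measures $\nu_\ell$, can occur. Finally, all coverage statements are asymptotic, and the finite-sample effect of the first stage on $\mathcal C_\alpha$ has not been studied.

---

# Supplementary Material

Section A proves the results of Section 3, and Section B those of Sections 4 and 5. Section C contains two auxiliary lemmas, whose proofs use neither A nor B.

Throughout, $\sigma=1$ and time is shifted so that $k^\star=0$. A power series acts on sequences as a causal filter. The projection onto the times in a set $J$ is $\Pi_J$, and $\Pi_+$, $\Pi_-$ correspond to $t\ge1$ and $t\le0$.

Put $Y=\Phi_1X$ and $V=bY$. Then $Y=\epsilon+\Pi_+V$. Define $L_0=0$ and
$$L_t-L_{t-1}=V_tY_t-\tfrac12V_t^2=\tfrac12\{Y_t^2-(\Psi Y)_t^2\},\qquad\Lambda_m=-L_m\quad(m\in\mathbb Z).$$
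Thus $\Lambda_m$ is the contrast computed with the true coefficients. Discrete time appears as a subscript, and limiting time as an argument.

For Gaussian noise, let $\mathbb P_k$ be the law of $Y$ with a change at $k$, and let $\mathbb P_\infty$ be the law with $Y=\epsilon$. The $\mathbb P_k$ are shifts of one another, and
$$\frac{d\mathbb P_k}{d\mathbb P_\infty}\Big|_{\sigma(Y_t:\,t\le n)}=e^{L_n-L_k}\quad(n\ge k),\qquad\frac{d\mathbb P_m}{d\mathbb P_0}=e^{\Lambda_m}. \tag{S.1}$$

Let $v^0_\ell,M^0,Q^0$ be the limit processes with the last term of (2) removed. Put
$$L(s)=M^0(s)-\tfrac12\int_0^sQ^0(r)\,dr .$$
This process has stationary increments and quadratic variation $\int Q^0$, and $\mathbb EQ^0=1$. The whole paths of the $U_\ell$ belong to every $\sigma$-field of the filtration.

## A Proofs of the Results in Section 3

### Proof of Theorem 3.1

**Step 1: extraction of the bands.** The measure $\mu^T=|b|^2d\lambda/(2\pi I)$ is a symmetric probability measure on the circle. Suppose $\lambda_1,\dots,\lambda_n$ have been chosen, where $n\ge0$. Let $\delta_n$ be the supremum of the limits of $\mu^T[\omega_T-I,\omega_T+I]$, taken over further subsequences and over $\omega_T\in[0,\pi]$ with $|\omega_T-\lambda_\ell|/I\to\infty$ for all $\ell\le n$.

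If $\delta_n=0$, stop. Otherwise choose such a sequence with limit at least $\delta_n/2$. Along a subsequence, $\min(\omega_T,\pi-\omega_T)/I$ either diverges or stays bounded. In the first case put $\lambda_{n+1}=\omega_T$ and $d_{n+1}=2$. In the second, let $\lambda_{n+1}$ be the nearer of $0$ and $\pi$, and put $d_{n+1}=1$.

For $\ell=n+1$, consider the function equal to $I^{-1}b_je^{-ij\lambda_\ell}$ on $((j-1)I,jI]$. It has unit norm in $L^2(0,\infty)$, and its Fourier transform is $b^{(\ell)}(x)(e^{iIx}-1)/(iIx)$. Along a subsequence it converges weakly to some $\beta_\ell$, and $|b^{(\ell)}|^2dx/(2\pi)$ converges vaguely to some $\mu_\ell$. By weak lower semicontinuity, $\nu_\ell=\mu_\ell-|\hat\beta_\ell|^2dx/(2\pi)$ is nonnegative. If $d_\ell=1$, then $\beta_\ell$ is real and $\nu_\ell$ is symmetric.

Take a diagonal subsequence. Properties 1 and 2 of Definition 2.1 hold by construction. Since $\mu_{n+1}(\mathbb R)\ge\delta_n/2$ and the arcs are eventually disjoint, $\sum\delta_n\le2$. The definition of $\delta_n$ gives $\lim_\rho\limsup_T\operatorname{con}(b1_{J_{n,\rho}^c})\le\delta_n$. This proves property 3 and part (a).

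**Step 2: Gaussian noise and no change.** We show that $L_{s/I}\Rightarrow L(s)$ under $\mathbb P_\infty$. Tightness follows from Lemma C.1.

Let $\gamma$ be a real step function supported in $[-S,S]$, and put $\Gamma=\operatorname{diag}(\gamma(tI))$. Then
$$\sum_t\gamma(tI)(L_t-L_{t-1})=\tfrac12\epsilon'H\epsilon,\qquad H=\Gamma b+b^*\Gamma-b^*\Gamma b.$$
The mean tends to $-\frac12\int\gamma=\mathbb E\int\gamma\,dL$. For $r\ge2$, the $r$th cumulant is $\frac12(r-1)!\operatorname{tr}H^r$.

Let $\mathcal T(g)$ be the Toeplitz matrix with symbol $g$ on $|t|\le S/I$. By cyclicity, $\operatorname{tr}H^r$ is a signed sum of *words*
$$\operatorname{tr}\prod_{i=1}^m\Gamma^{n_i}\mathcal T(g_i),\qquad n_i\ge1,\quad g_i\in\{b,\bar b,|b|^2\}.$$
Give $b$ and $\bar b$ degree one, and $|b|^2$ degree two. Every word has degree at least $r$.

Words of degree two occur only for $r=2$. Since $b$ is strictly causal, $\operatorname{tr}(\Gamma b\Gamma b)=0$. Hence these words contribute $\operatorname{tr}\Gamma^2\mathcal T(|b|^2)\to\int\gamma^2$ to the variance.

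For the other words, we first discard the frequencies outside the bands. Divide the circle into arcs of length comparable to $I$. For a trigonometric polynomial $x$ of degree at most $S/I$, the suprema of $|x|^2$ over these arcs sum to at most
$$C\{I^{-1}\langle|x|^2\rangle+I\langle|x'|^2\rangle\}\le C_SI^{-1}\langle|x|^2\rangle.$$
Thus $\|\mathcal T(|g|^2)\|\le C\operatorname{con}(g)$. If $|g|\le|b|$, then also $\operatorname{tr}\mathcal T(|g|^2)\le C$. Since $\mathcal T(g)\mathcal T(g)^*\le\mathcal T(|g|^2)$, it follows that
$$\|\mathcal T(g)\|_{(3)}^2\le\|\mathcal T(|g|^2)\|_{(3/2)}\le C\operatorname{con}(g)^{1/3}.$$
Write $J=J_{n,\rho}$. By Hölder's inequality for Schatten norms, replacing $b$ by $b1_J$ changes a word of degree at least three by at most $C\operatorname{con}(b1_{J^c})^{1/6}$.

After this replacement the word equals
$$\int_{J^m}\prod_{i=1}^mD_i(\omega_i-\omega_{i-1})\frac{g_i(\omega_i)\,d\omega_i}{2\pi I},\qquad D_i(\omega)=I\sum_t\gamma(tI)^{n_i}e^{it\omega},$$
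where $\omega_0=\omega_m$. We have $|D_i(\omega)|\le C\min(1,I/|\omega|)$ for $|\omega|\le\pi$. So only the terms with all $\omega_i$ in one arc survive. Mirror arcs give complex conjugate terms.

In the arc about $\lambda_\ell$, substitute $\omega_i=\lambda_\ell+Ix_i$. Then $D_i(Ix)\to\int\gamma^{n_i}e^{isx}ds$ locally uniformly. If $\pm\rho$ are not atoms of $\mu_\ell$, the integrating measures have bounded variation and converge weakly on $[-\rho,\rho]$, by property 2.

The limit is the same word in operators on $L^2[-S,S]$, with frequencies restricted to $[-\rho,\rho]$. As $\rho\to\infty$, these operators converge to those with kernels $\beta_\ell(s-t)$, its adjoint, and $\int e^{i(s-t)x}\mu_\ell(dx)$. The first two converge in Hilbert–Schmidt norm and the third in trace norm. Call the resulting word $\tau_\ell$. It satisfies $|\tau_\ell|\le Cw_\ell^{3/2}$. Letting $T$, $\rho$ and $n$ tend to infinity in that order, property 3 shows that the original word converges to $\sum_\ell d_\ell\operatorname{Re}\tau_\ell$.

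It remains to compute the cumulants of $\int\gamma\,dL$. Represent $\dot W_\ell$ and $v^0_\ell$ as the images of one white noise under operators $\mathcal E$ and $\mathcal B$. Then $\mathcal E\mathcal E^*=1$, while $\mathcal B\mathcal E^*$, $\mathcal E\mathcal B^*$ and $\mathcal B\mathcal B^*$ have the three kernels above. The centered contribution of band $\ell$ is the centered quadratic form of $d_\ell H_\ell/2$, where
$$H_\ell=\mathcal E^*\gamma\mathcal B+\mathcal B^*\gamma\mathcal E-\mathcal B^*\gamma\mathcal B.$$
In both the real and the complex case, its $r$th cumulant is $\frac12d_\ell(r-1)!\operatorname{tr}H_\ell^r$. Expanding gives exactly the words $\tau_\ell$, together with a contribution $w_\ell\int\gamma^2$ of degree two to the variance. The term $W_0$ adds $w_0\int\gamma^2$.

The weights sum to one, so all cumulants converge to those of $\int\gamma\,dL$. They are bounded by $C^rr!$ and hence determine the law. This proves convergence of the finite-dimensional distributions.

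**Step 3: Gaussian noise with the change.** Let $n=\lceil S/I\rceil$. By (S.1), $\mathbb E_\infty[e^{L_n};L_n>x]=\mathbb P_0(L_n>x)$. By Lemma C.1, this tends to zero uniformly in $T$ as $x\to\infty$. So $e^{L_n}$ is uniformly integrable. Hence $\mathbb Ee^{L(S)}=1$, and under $\mathbb P_0$ the process $(\Lambda_{s/I})_{s\le S}$ converges to $-L$ under the law $e^{L(S)}d\mathbb P$.

By Girsanov's theorem, under this law
$$W_\ell(s)-\int_0^{s\vee0}v^0_\ell(r)\,dr\qquad\text{and}\qquad W_0(s)-\sqrt{w_0}\,(s\vee0)$$
are independent Brownian motions up to time $S$, independent of the $U_\ell$. In terms of them, $v^0_\ell$ solves (2) and $-L$ is $\Lambda$. Thus
$$(\Lambda(s))_{s\le S}\ \text{ has the law of }\ (-L(s))_{s\le S}\ \text{ under }\ e^{L(S)}d\mathbb P, \tag{A.1}$$
and $\Lambda_{s/I}\Rightarrow\Lambda(s)$.

**Step 4: general noise.** With $K$ as in Lemma C.1,
$$\sum_t\gamma(tI)(\Lambda_t-\Lambda_{t-1})=\epsilon'G\epsilon,\qquad G=-\Gamma K-\tfrac12K^*\Gamma(\Pi_+-\Pi_-)K.$$
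Here $\|G\|_{(2)}\le C$, and all rows and columns of $G$ have squared norm $O(I)$. The diagonal entries are $O(I)$ and have bounded absolute sum. The diagonal part of the form therefore equals $\operatorname{tr}G+o_P(1)$.

For the rest we use the invariance principle of Mossel et al. (2010). Consider a quadratic form with zero diagonal, bounded Hilbert–Schmidt norm, and squared row and column norms at most $\tau$. Replacing standardized i.i.d. inputs having a finite third moment by Gaussian inputs changes the expectation of a test function with bounded third derivative by $O(\sqrt\tau)$. Infinite forms are covered by $L^2$ approximation.

Here $\tau=O(I)$. Together with Lemma C.1, this extends Step 3 to all noise satisfying Condition A(a).

**Step 5: the estimator.** Lemma C.2 gives $\hat\Lambda\Rightarrow\Lambda$. Lemmas C.1 and C.2 give
$$\sup_s\{\hat\Lambda(s)+c|s|\}=O_P(1),\qquad\mathbb E\sup_s\{\Lambda(s)+c|s|\}<\infty. \tag{A.2}$$
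So $I(\tilde k-k^\star)$ is tight and $\Lambda$ attains its maximum.

On $[-S,S]$, the process $L-L(-S)$ is a Brownian motion with drift $-1/2$ run on the clock $\int Q^0$. This clock is strictly increasing, because $Q^0>0$ almost everywhere. The values of $L$ at its local minima are therefore almost surely distinct. By (A.1), the maximizer of $\Lambda$ is unique. The argmax continuous mapping theorem completes the proof. ∎

The same argument gives $I\hat m\Rightarrow\zeta$, jointly with the contrast, where $\hat m$ is the smallest maximizer of $\Lambda_m$ over $\mathbb Z$.

### Proof of Proposition 3.1

Choose distinct $\omega_\ell\in(0,\pi)$ and let $\delta\to0$. Put $\Phi_1=1$ and
$$\Phi_2(z)=c_\delta\big(1-\sqrt{w_0\delta}\,z\big)\prod_\ell\chi_\ell(z)\overline{\chi_\ell(\bar z)},\qquad\chi_\ell(z)=\psi_\ell\Big(\frac2\delta\,\frac{1-e^{i\omega_\ell}z}{1+e^{i\omega_\ell}z}\Big),$$
where $c_\delta$ makes $\Phi_2(0)=1$. Since $\beta_\ell\in L^2$, we have $\psi_\ell(2/\delta)=1+o(\sqrt\delta)$, and so $c_\delta=1+o(\sqrt\delta)$. The function $\Phi_2$ is bounded and bounded away from zero in the disc.

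At $z=e^{-i(\omega_\ell+\delta x)}$ with $|x|<\pi/\delta$,
$$1-\chi_\ell=\hat\beta_\ell\big(\tfrac2\delta\tan\tfrac{\delta x}2\big).$$
This tends to $\hat\beta_\ell$ in $L^2(dx)$. Indeed, the substitution is a contraction on $L^2$, and convergence is clear for continuous functions of compact support.

The functions $1-\chi_\ell$ and their mirror images are bounded and concentrate at distinct frequencies. Any product of two of them, or of one with $\sqrt\delta\,z$, has mean square $o(\delta)$. Hence
$$b=\sqrt{w_0\delta}\,z+\sum_\ell\big\{1-\chi_\ell(z)+1-\overline{\chi_\ell(\bar z)}\big\}+e,\qquad\langle|e|^2\rangle=o(\delta),$$
and the displayed terms are asymptotically orthogonal. It follows that $I\sim\delta$ and that Definition 2.1 holds with $\lambda_\ell=\omega_\ell$.

If the coefficients are not absolutely summable, replace $z$ by $rz$, with $r<1$ so close to one that $b$ changes by $o(\delta)$ in mean square. ∎

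### Proof of Theorem 3.2

**Part (b).** Put $R_n=\max_{1\le k\le n}(L_n-L_k)$. The events $\{\check k=k+m\}$ are disjoint, so (S.1) gives
$$\sum_{k=1}^N\mathbb P_k(\check k=k+m)\le\mathbb E_0\max_{1\le k\le N}e^{\Lambda_k}=\mathbb E_\infty e^{R_N}.$$
We have $R_1=0$ and $R_n=(R_{n-1}+L_n-L_{n-1})^+$. Under $\mathbb P_\infty$, the variable $e^{L_n-L_{n-1}}$ has conditional mean one, and $L_n-L_{n-1}$ has mean $-I/2$. Since $e^{x^+}-x^+\le e^x-x$,
$$\mathbb E_\infty(e^{R_n}-R_n)\le\mathbb E_\infty(e^{R_{n-1}}-R_{n-1})+I/2.$$
Also $\mathbb E_\infty R_N\le\log\mathbb E_\infty e^{R_N}\le\log N$. Hence $\mathbb E_\infty e^{R_N}\le1+\log N+NI/2$.

**Part (a).** The law of $\zeta$ does not depend on the noise distribution, so take it Gaussian. The estimator $\hat m$ commutes with shifts. Letting $N\to\infty$ in (b) gives $\mathbb P_0(\hat m=m)\le I/2$ for every $m$. Thus $\zeta$ has a density bounded by $1/2$.

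Put $\underline L(s)=\inf_{r\le s}L(r)$ and $R(s)=L(s)-\underline L(s)$. The process $R$ is stationary. It is integrable by (A.2), because $L=-\Lambda$ at negative times.

For $s\ge0$, $e^{\Lambda(s)}$ is a continuous local martingale tending to zero. Optional stopping and then (A.1) give, for $y\ge0$,
$$\mathbb P(\zeta>y)=\mathbb E\exp\Big\{\Lambda(y)-\sup_{s\le y}\Lambda(s)\Big\}=\mathbb Ee^{\underline L(y)}. \tag{A.3}$$

Let $D=\underline L(0)-\underline L(h)$ and $L^*=\sup_{[0,h]}|L|$. Since $D=R(h)-R(0)-L(h)$, stationarity gives $\mathbb ED=h/2$. We have $0\le D\le L^*$, and $\underline L(h)\ge-L^*$ when $D>0$. Lemma C.1 and Fatou's lemma give $\mathbb E(L^*)^4+\mathbb E\Lambda(h)^4\le Ch^2$. By (A.3) and Hölder's inequality,
$$\mathbb P(0<\zeta\le h)\ge\mathbb E[De^{-L^*}]\ge\frac h2-\mathbb E\big[D^{2/3}(L^*)^{4/3}\big]\ge\frac h2-Ch^{4/3}.$$

For the left side, shift invariance and (S.1) give
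$$\mathbb P_0(-n<\hat m\le0)=\mathbb P_n(0<\hat m\le n)=\mathbb E_0[e^{\Lambda_n};0<\hat m\le n].$$
Take $n=\lfloor h/I\rfloor$ and use Fatou's lemma. Then
$$\mathbb P(-h<\zeta\le0)\ge\mathbb E[1-|\Lambda(h)|;\,0<\zeta\le h]\ge\frac h2-Ch^{4/3}-Ch^{1/2}h^{3/4}.\qquad∎$$

## B Proofs of the Results in Sections 4 and 5

### Proof of Theorem 4.1

Put $u=\log(f_1/f_2)=\log|\Psi|^2$. It is bounded and has mean zero. Moreover $|u|\asymp|f_1-f_2|$ and $\langle u^2\rangle\asymp\langle e^u-1-u\rangle=I$. So (3) is equivalent to $\operatorname{con}(u)\to0$.

**Step 1: the contrast.** We have $\Psi=e^{(u+i\tilde u)/2}$, where $\tilde u$ is the conjugate function of $u$, up to sign. Hence $c|u|\le|b|\le C(|u|+|\tilde u|)$. In particular, $\operatorname{con}(b)\to0$ implies $\operatorname{con}(u)\to0$.

Conversely, suppose $\operatorname{con}(u)\to0$. Fix $\rho>2$, and split $u$ into its parts within and beyond distance $\rho I$ of a frequency $\lambda$. The conjugate of the first part has mean square $o(I)$, uniformly in $\lambda$. By Cauchy–Schwarz applied to the cotangent kernel, the conjugate of the second is at most $C/\sqrt\rho$ on $[\lambda-I,\lambda+I]$. Thus $\operatorname{con}(b)\to0$.

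So (3) says that the models have the empty band system, and then Theorem 3.1 gives the Brownian limits. If (3) fails, some subsequence has a nonempty system. The quadratic variation $\int_{-1}^0Q$ of its limit is then random, so the limit is not $W(s)-|s|/2$.

**Step 2: proof of (4).** With a nonempty system, Step 1 applied along subsequences gives $\liminf\operatorname{con}(u)>0$. By Cauchy–Schwarz, $\langle u^4\rangle\ge cI$. Define
$$\mathcal J(\theta)=\frac{\langle e^{\theta u}\rangle-1}{\theta^2}=\int_0^1(1-t)\langle u^2e^{t\theta u}\rangle\,dt.$$
Then $\mathcal J(1)=I$, $\mathcal J(-1)=I'$, and $\mathcal J''\ge c\langle u^4\rangle$ on $[-1,1]$. Therefore
$$\mathcal J(\pm\tfrac12)\le\max(I,I')-cI. \tag{B.1}$$

Take Gaussian noise. Let $\tilde{\mathbb P}$ be the law under which $Y_t=\epsilon_t$ for $t\le0$ and $(\Psi^{1/2}Y)_t=\epsilon_t$ for $t\ge1$. For $t\ge1$, write $Y_t=\epsilon_t+V_t^-$ and $(\Psi Y)_t=\epsilon_t+V_t^+$. The variables $V^\pm_t$ are predictable. With $g_\pm=\Psi^{\pm1/2}-1$,
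$$V^\pm=\Pi_+g_\pm\epsilon+\Pi_+g_\pm\Pi_-g_+\epsilon. \tag{B.2}$$
The first term is stationary on $t\ge1$, with variance $\frac14\mathcal J(\pm\frac12)$. By Condition D, the expected sum of squares of the second term is at most
$$C\|\Pi_+g_\pm\Pi_-\|_{(2)}^2=\frac C\pi\int_{|z|<1}|g_\pm'|^2\le C\sum_jjc_j^2\le C.$$

Fix $y\ge1$ and put $n=\lceil y/I\rceil$. Let $\mathcal L$ be the log density of $\tilde{\mathbb P}$ with respect to $\mathbb P_\infty$ up to time $n$. For $0\le j\le n$,
$$\mathcal L-L_j=\sum_{1\le t\le j}\{\epsilon_tV^+_t+\tfrac12(V^+_t)^2\}+\sum_{j<t\le n}\{\epsilon_tV^-_t+\tfrac12(V^-_t)^2\}.$$

We bound the expected maximum of this over $j$. The martingale terms contribute $O(\sqrt y)$ by Doob's inequality. The second term of (B.2) contributes $O(\sqrt y)$ by Cauchy–Schwarz. The centered partial sums of $(g_\pm\epsilon)_t^2$ contribute $O(\sqrt y)$ by (C.1) and (C.2), since $\|g_\pm^*\Pi_Jg_\pm\|_{(2)}^2\le CI|J|$. With (B.1), this gives
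$$\tilde{\mathbb E}\max_{0\le j\le n}(\mathcal L-L_j)\le\frac n8\{\max(I,I')-cI\}+C\sqrt y .$$
Also $\tilde{\mathbb E}\inf_{j\le0}L_j\ge-C$ by Lemma C.1. By Jensen's inequality,
$$\log\mathbb E_\infty\exp\big(\inf_{j\le n}L_j\big)\ge\tilde{\mathbb E}\big[\inf_{j\le n}L_j-\mathcal L\big]\ge-\frac n8\{\max(I,I')-cI\}-C\sqrt y.$$
Restricting the infimum on the left to $j\ge-S/I$ preserves the inequality. Let $T\to\infty$ and then $S\to\infty$. By (A.3),
$$\log\mathbb P(\zeta>y)\ge-\frac y8\{\max(1,a)-c\}-C\sqrt y,$$
which proves (4).

**Step 3: equivalence of (1) and (3).** Suppose (1) holds. Then $a=1$ by Corollary 3.1. Since $\underline L(y)\le L(y)/2$, formula (A.3) for the empty system gives $\mathbb P(\zeta^{(1)}>y)\le e^{-y/8}$. By (4), no subsequence has a nonempty system. So (3) holds.

Conversely, suppose (3) holds. It remains to show that $I'/I\to1$. We have $|I-I'|\le C\langle|u|^3\rangle$. Let $u_\varepsilon$ be the moving average of $u$ over arcs of length $\varepsilon I$. For fixed $\varepsilon$, $\sup|u_\varepsilon|^2\le C\operatorname{con}(u)/\varepsilon\to0$. By Parseval's identity and Condition D,
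$$\langle(u-u_\varepsilon)^2\rangle\le C\sum_j\min(1,\varepsilon Ij)^2c_j^2\le C\varepsilon I.$$
Thus $\langle|u|^3\rangle\le o(I)+C\varepsilon I$ for every small $\varepsilon$. ∎

### Proof of Theorem 5.1

Model (5) is the construction of Proposition 3.1 for $\beta(s)=\eta e^{-\eta^2s}$. Here
$$\psi(s)=\frac{s+\eta^2/a}{s+\eta^2},\qquad2\int\beta^2=1.$$
This gives Condition A(b), the band system, and $I\sim\delta$. The same expansion applied to $1/\psi(s)=1+\eta/(s+\eta^2/a)$ gives $I'\sim a\delta$.

The coverage tends to $\mathbb P(-q\le\zeta\le q/a)$. By Theorem 3.2, it suffices to prove $\mathbb P(\zeta>0)\ge1/2$. By (A.3), this probability is $\mathbb Ee^{-R(0)}$.

Apply Itô's formula to $R+e^{-R}$. The function $r+e^{-r}$ has derivative zero at $r=0$, so the reflection term vanishes. The drift is $\frac12(2e^{-R}-1)Q^0$. By stationarity,
$$\mathbb E[Q^0(0)e^{-R(0)}]=\tfrac12. \tag{B.3}$$

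We now show that $R(0)$ is stochastically increasing in $Q^0(0)$. The process $v^0$ is a complex Ornstein–Uhlenbeck process, with $dv^0=-\eta^2v^0ds+\eta\,dW$. Hence $Q^0=2|v^0|^2$ is reversible, never vanishes, and satisfies
$$dQ^0=2\eta^2(1-Q^0)\,ds+2\eta\,dM^0.$$
The reversed process $\check Q(s)=Q^0(-s)$ satisfies the same equation with a martingale $\check M$ of quadratic variation $\int\check Q$. Eliminating $M^0$ between the two equations gives, for $s\ge0$,
$$-L(-s)=-\check M(s)+\int_0^s\{2\eta(\check Q-1)-\tfrac12\check Q\}\,dr.$$

On the clock $x=\int_0^s\check Q$, the martingale $\check M$ becomes a Brownian motion $B$ independent of $Q^0(0)$. The process $\check Q$ becomes the positive solution of
$$G(x)=Q^0(0)+2\eta B(x)+2\eta^2\int_0^x(1/G-1)\,dr.$$
Consequently
$$R(0)=\sup_{x\ge0}\Big\{-B(x)+(2\eta-\tfrac12)x-2\eta\int_0^x\frac{dr}{G(r)}\Big\}.$$
For fixed $B$, solutions $G$ with different starting values do not cross, because the drift is locally Lipschitz on $(0,\infty)$. Since $\eta>0$, the supremum increases with $Q^0(0)$.

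Thus $Q^0(0)$ and $e^{-R(0)}$ have nonpositive covariance. Since $\mathbb EQ^0(0)=1$, (B.3) gives $\mathbb Ee^{-R(0)}\ge1/2$. ∎

### Proof of Remark 4

Fix $\delta$ and a large $p$. Let $\phi_i^{[p]}$ be the best linear predictor of order $p$ in regime $i$. These two vectors differ.

Yule–Walker polynomials have no zeros in the unit disc, so their coefficients lie in a compact set. By the law of large numbers, $\mathrm{RSS}/T$ converges uniformly as a function of the split fraction and of two coefficient vectors in that set. The limit is continuous, and its only minimizer is $(1/2,\phi_1^{[p]},\phi_2^{[p]})$.

The first stage of MSB minimizes, over splits, the loss evaluated at the Yule–Walker estimates for that split. At the true split this loss, divided by $T$, converges to the minimum of the limit. Hence $\hat\phi_i\to\phi_i^{[p]}$ in probability.

By Condition A(b) and the projection property, the distance from $\phi_i^{[p]}$ to the true coefficients is at most $C(\sum_{j>p}\phi_{i,j}^2)^{1/2}$. This decays geometrically in $p$. A diagonal choice of $\delta$, then $p$, then $T$ gives the rate in Condition C, as well as Condition B. ∎

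### Proof of Theorem 5.2

It suffices to work along a subsequence with a band system. Theorem 3.1 and (A.2) give
$$\hat F(k^\star)\Rightarrow F:=\int_{-\infty}^0e^\Lambda\Big/\int_{-\infty}^\infty e^\Lambda.$$
They also show that fixed quantiles of $\hat F$ lie within $O_P(1/I)$ of $k^\star$. It remains to prove that $F$ is uniform on $[0,1]$.

Take Gaussian noise, and put $\pi_m=e^{\Lambda_m}/\sum_{j\in\mathbb Z}e^{\Lambda_j}$ and $F_m=\sum_{j\le m}\pi_j$. Then $F_0\Rightarrow F$ and $\max_m\pi_m=O_P(I)$. For continuous $\varphi$ on $[0,1]$, (S.1) and shift invariance give
$$\mathbb E_0\varphi(F_0)=\sum_m\mathbb E_0[\pi_m\varphi(F_0)]=\sum_m\mathbb E_m[\pi_0\varphi(F_0)]=\mathbb E_0\sum_m\pi_{-m}\varphi(F_{-m}).$$
The last sum is a Riemann sum whose mesh tends to zero. So $\mathbb E\varphi(F)=\int_0^1\varphi$. ∎

## C Auxiliary Lemmas and Their Proofs

We use two published inequalities. Under Condition A(a), for a real matrix $G$ of finite rank, Whittle (1960) gives
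$$\mathbb E|\epsilon'G\epsilon-\operatorname{tr}G|^4\le C\|G\|_{(2)}^4. \tag{C.1}$$
If $\mathbb E|S_m-S_n|^4\le\theta^2(m-n)^2$ for all $m,n$, then Móricz (1976) gives
$$\mathbb E\max_{|m|\le n}|S_m-S_0|^4\le C\theta^2n^2. \tag{C.2}$$

**Lemma C.1.** *Suppose Condition A holds and $\xi\to0$.*

*(a) We have $V=K\epsilon$, where $K$ is strictly causal, $\|K\|\le C$, and all rows and columns of $K$ have squared norm at most $CI$.*

*(b) Both with and without the change,*
$$|\mathbb E(L_m-L_n)|\le CI|m-n|,\qquad\mathbb E|L_m-L_n-\mathbb E(L_m-L_n)|^4\le CI^2(m-n)^2.$$
*In particular, the interpolated processes $L_{s/I}$ are tight.*

*(c) With the change, $\mathbb E\sup_{m\in\mathbb Z}(\Lambda_m+cI|m|)\le C$.*

*Proof.* (a) From $V=b\epsilon+b\Pi_+V$ and causality, $\Pi_-V=\Pi_-b\epsilon$ and $\Psi\Pi_+V=\Pi_+b\epsilon$. Hence
$$K=(\Pi_-+\Psi^{-1}\Pi_+)b=b(1+\Pi_+K).$$
The first form bounds the norm and the columns. The second bounds the rows.

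(b) With the change, $L_t-L_{t-1}=V_t\epsilon_t\pm\frac12V_t^2$, with the plus sign for $t\ge1$. Over an interval $J$, the sums $\sum V_t\epsilon_t$ and $\sum V_t^2$ are quadratic forms with matrices $\Pi_JK$ and $K^*\Pi_JK$. Both have squared Hilbert–Schmidt norm at most $CI|J|$. The first has trace zero, and the second has trace at most $CI|J|$. Now apply (C.1) and Kolmogorov's criterion. Without the change, the same argument applies with $K=b$.

(c) For $t\le0$, $\mathbb EV_t^2=I$. For $J=\{1,\dots,m\}$ we have $\Pi_Jb\epsilon=\Pi_J\Psi\Pi_JV$, so $mI\le C\sum_J\mathbb EV_t^2$. Thus $\mathbb E\Lambda_m\le-2cI|m|$ for some $c>0$.

For $x\ge1$, apply (C.2) to the centered process on the ranges $I|m|\le x$ and $2^jx<I|m|\le2^{j+1}x$. This gives
$$\mathbb P\Big\{\sup_m(\Lambda_m+cI|m|)>x\Big\}\le C\sum_{j\ge0}(2^jx)^{-2},$$
which is integrable in $x$. ∎

**Lemma C.2.** *Under Conditions A–C, uniformly over all admissible $m$,*
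$$|\hat\sigma^2\hat\Lambda(mI)-\Lambda_m|=o_P(1)\,(1+I|m|).$$

*Proof.* Write $X_t-\hat\phi_i'Z_t=(\Phi_iX)_t+r_{i,t}$, where
$$r_{i,t}=\sum_{j\le p}(\phi_{i,j}-\hat\phi_{i,j})X_{t-j}+\sum_{j>p}\phi_{i,j}X_{t-j}.$$
Each $(\Phi_iX)_t$ equals $\epsilon_t$ or $\epsilon_t\pm V_t$. With sums taken over the times between $0$ and $m$, the error is therefore at most
$$\sum_{i=1}^2\Big\{\Big|\sum\epsilon_tr_{i,t}\Big|+\Big(\sum V_t^2\sum r_{i,t}^2\Big)^{1/2}+\sum r_{i,t}^2\Big\}.$$
Choose a deterministic $\varepsilon\to0$ such that the expression in Condition C is at most $\varepsilon\sqrt I$ with probability tending to one. We work on that event.

By Cauchy–Schwarz, $r_{i,t}^2\le4\varepsilon^2I\sum_j\alpha_jX_{t-j}^2$, where the weights $\alpha_j\ge0$ are deterministic and sum to at most one. Now $X=\Phi_1^{-1}(1+\Pi_+K)\epsilon$ is the image of $\epsilon$ under a bounded operator. By (C.1), $\sum_{|t|\le n}X_{t-j}^2$ has mean and variance at most $Cn$. Summing the normalized standard deviations over dyadic $n$ gives
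$$\mathbb E\sup_{n\ge1}n^{-1}\sum_{|t|\le n}X_{t-j}^2\le C,$$
uniformly in $j$. Hence $\sum r_{i,t}^2=O_P(\varepsilon^2)I|m|$ uniformly in $m$. The same dyadic argument gives $\sum V_t^2=O_P(1)(1+I|m|)$.

Finally, $|\sum\epsilon_tr_{i,t}|$ is at most $\varepsilon\sqrt I$ times the sum of the Euclidean norms of
$$p^{-1/2}\sum_t\epsilon_tZ_t\qquad\text{and}\qquad(\varepsilon\sqrt I)^{-1}\sum_t\epsilon_t\sum_{j>p}\phi_{i,j}X_{t-j}.$$
Both are sums of martingale differences with bounded second moments. By Doob's inequality, their maxima over $|m|\le2^k/I$ have expectation at most $C(2^k/I)^{1/2}$. Dividing by $2^k$ and summing over $k\ge0$ gives $|\sum\epsilon_tr_{i,t}|=O_P(\varepsilon)(1+I|m|)$ uniformly in $m$. ∎
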